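\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\title{\LARGE \bf Belief-free cooperation in discounted public goods games:\\
how far the zero-determinant threshold can be lowered}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generous zero-determinant (ZD) strategies can sustain cooperation in the
repeated $n$-player linear public goods game, but for a fixed enhancement
factor the expected number of rounds they need is linear in $n$. We show that
a symmetric profile of equal-weight ZD strategies, other than unconditional
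defection, is subgame perfect exactly when its slope is $(n-2)/(n-1)$. It is
then belief-free: it remains an equilibrium even if the players hold arbitrary,
mutually inconsistent recollections of the past. We determine how many expected
rounds belief-free full cooperation requires when the enhancement factor is
fixed, actions are observed perfectly and $n$ grows. If all players use one
memory-one strategy that depends only on the player's own action and the number
of cooperators, the answer is $\Theta(\sqrt n)$. If this strategy must also be
monotone, the answer is $\Theta(n)$. If strategies may use identities, calendar
time and longer memory, a number of rounds independent of $n$ suffices. None of
the constructions uses cheap talk or public randomization.
\end{abstract}

\section{INTRODUCTION}
\IEEEPARstart{C}{ooperation} by direct reciprocity is hard to maintain in a
large group. A player who withholds her contribution to a public good cannot aim
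this response at the free rider, and the other members may react to it in turn.
One way to calibrate such responses is offered by the zero-determinant (ZD)
strategies of Press and Dyson \cite{PD}, with which one player imposes a linear
relation on the payoffs. Multiplayer ZD strategies and the Nash equilibria they
form were described in \cite{HWTN}. For two players, discounting was treated in
\cite{HTS}, and the smallest admissible discount factors were found in \cite{IM}.

Govaert and Cao \cite{GC} obtained these thresholds for multiplayer social
dilemmas; see also \cite{FGC}. In the public goods game with $n$ players and
enhancement factor $r$, they found that equal-weight generous ZD strategies form
a symmetric Nash equilibrium only if the discount factor satisfies
\begin{equation}\label{eq:GC}
\delta\ \ge\ \frac{(n-r)(n-1)}{(n-1)^2+r-1}.
\end{equation}
This amounts to about $n/(r-1)$ expected rounds. They left the subgame
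perfection of these equilibria open. Dimou and McAvoy \cite{DM} have since
determined the smallest discount factor at which a single player, with any amount
of memory, can enforce a given relation. The question what an entire group can
sustain in equilibrium is a different one.

If only a Nash equilibrium is wanted, \eqref{eq:GC} is easily beaten, since
grim trigger needs fewer than $r/(r-1)$ rounds. Grim trigger, however, relies on
the players agreeing about what has happened. We will see that the ZD equilibrium
attaining \eqref{eq:GC} does not: each player's behavior is optimal whatever the
others remember. Such equilibria are called \emph{belief-free}. They originate
in \cite{Pi,EV}, were characterized for two players in \cite{EHO}, and were
developed for $n$ players in \cite{Y07,Y09}. They are a basic tool for games with
private monitoring. These works fix the group and let $\delta\to1$. Limits on
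incentives at a fixed discount factor are known when signals are noisy
\cite{PRU,SW}, but they come from the noise and do not apply to perfectly observed
actions. We know of no earlier belief-free equilibrium that sustains cooperation
in the public goods game with $o(n)$ expected rounds for fixed $r$.

In this paper we ask whether the linear growth in \eqref{eq:GC} is the price of
being belief-free. We consider the linear public goods game with fixed $r>1$ and
perfectly observed actions. We first settle subgame perfection for symmetric
equal-weight ZD profiles. We then consider the class that contains them, in which
all players use one memory-one strategy that depends on the player's own action
and the number of cooperators. In this class the order $n$ is optimal for monotone
strategies. Without monotonicity it can be lowered to $\sqrt n$, and we prove a
matching lower bound. Finally, with unrestricted strategies, one discount factor
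$\delta(r)<1$ supports belief-free full cooperation in groups of every size $n>r$.
The constants in our constructions are large, so these results concern orders of
growth.

Section~\ref{sec:prelim} describes the model, and Section~\ref{sec:value} reduces
the memory-one problem to equations for one function. Section~\ref{sec:zd} treats
subgame perfection of ZD profiles. The thresholds are stated in
Section~\ref{sec:thr}. Section~\ref{sec:proofs} contains the proofs, and
Section~\ref{sec:final} lists what remains open.

\section{Preliminaries}\label{sec:prelim}
\subsection{The public goods game}
In each round $t=0,1,\dots$ each of $n$ players cooperates ($C$, written $1$) or
defects ($D$, written $0$). For an action profile $\sigma\in\{0,1\}^n$, let
$|\sigma|$ be the number of cooperators. We normalize the cost of cooperation to
one, assume $1<r<n$, and put $\alpha=r/n$. Player $i$ receives
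\[
g^i(\sigma)=\alpha|\sigma|-\sigma_i .
\]
With $z$ cooperating co-players, a cooperator thus gets $a_z=\alpha(z+1)-1$ and a
defector gets $b_z=\alpha z$. Note that $b_k-a_{k-1}=1$.

The discount factor $\delta\in(0,1)$ is common, and we use total payoffs
$\Pi^i=\E\sum_{t\ge0}\delta^tg^i(\sigma^t)$. We write
\[
N=\frac1{1-\delta},\qquad R=(r-1)N
\]
for the expected number of rounds and the total payoff of permanent cooperation.

\subsection{Strategies and equilibria}
A history of length $t$ is any sequence of $t$ action profiles. A strategy $\rho_i$
assigns a probability of cooperating to each history, and players randomize
independently. The continuation $\rho_i|h$ is the strategy $h'\mapsto\rho_i(hh')$.
A strategy profile is \emph{cooperative} if, when it is followed, all players
cooperate in every round.

\begin{definition}[Belief-free equilibrium \cite{EHO,Y09}]
A profile $(\rho_1,\dots,\rho_n)$ is belief-free if
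$(\rho_1|h_1,\dots,\rho_n|h_n)$ is a Nash equilibrium for every $t\ge0$ and all
histories $h_1,\dots,h_n$ of length $t$.
\end{definition}

Subgame perfection asks this only for $h_1=\dots=h_n$. Grim trigger is not
belief-free, because a player who recalls only cooperation does not respond
optimally to one who recalls a defection.

An \emph{anonymous memory-one strategy} consists of an initial probability $p_0$
and probabilities $p_C(k)$, $1\le k\le n$, and $p_D(k)$, $0\le k\le n-1$. The
player cooperates with probability $p_C(k)$ or $p_D(k)$ after a round with $k$
cooperators in total in which she played $C$ or $D$. The strategy is
\emph{monotone} if this probability never decreases when one entry of the previous
profile changes from $D$ to $C$.

\section{Value functions of memory-one strategies}\label{sec:value}
Suppose that the co-players of some player all use one anonymous memory-one
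strategy. After a round with $k$ cooperators in which she played $C$ or $D$, the
number of her co-players who cooperate next is distributed as
\begin{align*}
Z^C_k&=\Bin(k-1,p_C(k))+\Bin(n-k,p_D(k)),\\
Z^D_k&=\Bin(k,p_C(k))+\Bin(n-k-1,p_D(k)),
\end{align*}
respectively, with independent summands. For $V:\{0,\dots,n-1\}\to\mathbb R$
consider the equations
\begin{equation}\label{eq:V}
\begin{aligned}
V(k-1)&=a_{k-1}+\delta\,\E V(Z_k^C), &&1\le k\le n,\\
V(k)&=b_k+\delta\,\E V(Z_k^D), &&0\le k\le n-1.
\end{aligned}
\end{equation}
They are an $n$-player form of the indifference conditions of \cite{EV}.

\begin{lemma}[Indifference]\label{lem:V}
Let all players use the same anonymous memory-one strategy. If \eqref{eq:V} has a
solution, the profile is belief-free. If the profile is cooperative and
belief-free, then \eqref{eq:V} has a solution with $0\le V\le R$.
\end{lemma}

\begin{IEEEproof}
Let $V$ solve \eqref{eq:V}. Let the co-players of $i$ start with arbitrary
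probabilities and then follow the strategy, and let $z_t$ of them cooperate in
round $t$. Whatever $i$ does,
\[
V(z_t)=g^i(\sigma^t)+\delta\,\E[V(z_{t+1})\mid\sigma^0,\dots,\sigma^t].
\]
Summing over $t$ with weights $\delta^t$ gives $\Pi^i=\E V(z_0)$. Hence every
strategy of $i$ is a best response. Taking her strategy to be unconditional
defection gives $V\ge0$, and unconditional cooperation gives $V\le R$.

Conversely, let $\Pi^i(q)$ be the payoff when the players start with probabilities
$q\in[0,1]^n$ and then follow the strategy. It is affine in each $q_j$. The set
$\mathcal P$ of values of $p_C$ and $p_D$ has at least two elements, since
otherwise defecting in round $0$ would be profitable. Every $q\in\mathcal P^n$
arises from suitable histories $h_1,\dots,h_n$ of length one. So the coefficient of
$q_i$ in $\Pi^i(q)$ vanishes for all $q_{-i}\in\mathcal P^{n-1}$. This coefficient
is affine in each variable, and therefore vanishes identically. By symmetry,
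$\Pi^i(\sigma)$ is then a function $V$ of the number of cooperating co-players.
Conditioning on the next round gives \eqref{eq:V}.
\end{IEEEproof}

For $1\le k\le n-1$ put
\[
S_k=\Bin(k-1,p_C(k))+\Bin(n-k-1,p_D(k)).
\]
Then $Z_k^C$ and $Z^D_k$ are obtained by adding to $S_k$ an independent Bernoulli
variable with mean $p_D(k)$ and $p_C(k)$, respectively. Consequently
\begin{multline}\label{eq:tilt}
\E V(Z_k^D)-\E V(Z_k^C)\\
=\big(p_C(k)-p_D(k)\big)\,\E[V(S_k+1)-V(S_k)],
\end{multline}
while \eqref{eq:V} requires
\begin{equation}\label{eq:slope}
V(k)-V(k-1)=1+\delta\big(\E V(Z_k^D)-\E V(Z_k^C)\big).
\end{equation}

\begin{remark}
If cooperators and defectors react alike, then $V$ has slope one, which forces
$R\ge n-1$. To do with $o(n)$ rounds, the slope of $V$ must be close to zero on
average, so the last term of \eqref{eq:slope} must cancel the first.
\end{remark}

\section{Subgame perfection of ZD equilibria}\label{sec:zd}
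Let $g^{-i}$ be the average single-round payoff of the co-players of $i$. As in
\cite{GC}, an \emph{equal-weight ZD strategy} with slope $s$, baseline payoff $l$
and initial probability $p_0$ cooperates after $\sigma$ with a probability
$p_\sigma\in[0,1]$ given by
\begin{multline}\label{eq:ZD}
\delta p_\sigma=\sigma_i+\phi\big[sg^i(\sigma)-g^{-i}(\sigma)+(1-s)l\big]\\
-(1-\delta)p_0
\end{multline}
for some $\phi\ne0$. It is an anonymous memory-one strategy. The slope
$(n-2)/(n-1)$ is known to separate the extortionate from the generous Nash
equilibria \cite{HWTN,GC}. Subgame perfection singles it out.

\begin{theorem}[Subgame perfect ZD profiles]\label{thm:zd}
Let all players use the same equal-weight ZD strategy, other than unconditional
defection. The following are equivalent: the profile is subgame perfect; it is
belief-free; $s=(n-2)/(n-1)$. A cooperative profile of this kind exists if and only if
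\[
N\ \ge\ N_{\rm ZD}(n):=\frac{n^2-2n+r}{n(r-1)},
\]
and it can then be chosen monotone.
\end{theorem}

The condition $N\ge N_{\rm ZD}(n)$ is the same as \eqref{eq:GC}. The Nash threshold
of \cite{GC} is therefore also the threshold for belief-free cooperation by these
strategies.

\section{Thresholds for belief-free cooperation}\label{sec:thr}
\begin{problem}[The belief-free threshold problem]
For fixed $r>1$ and growing $n$, how large must $N$ be for a cooperative
belief-free equilibrium to exist?
\end{problem}

We treat three classes of strategies in turn. Table~\ref{tab} collects the answers.

\subsection{Monotone memory-one strategies}
\begin{proposition}[Linear lower bound]\label{prop:mono}
If a monotone anonymous memory-one strategy, used by all players, is a cooperative
belief-free equilibrium, then $N\ge n/r$.
\end{proposition}

Since $N_{\rm ZD}(n)<n/(r-1)$, monotone strategies improve on ZD strategies by at
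most a factor $r/(r-1)$.

\subsection{Anonymous memory-one strategies}
\begin{theorem}[Square-root lower bound]\label{thm:lower}
Let $n\ge8r$. If an anonymous memory-one strategy, used by all players, is a
cooperative belief-free equilibrium, then
\[
N>\frac{\sqrt n}{102\,r(r-1)} .
\]
\end{theorem}

\begin{theorem}[Square-root construction]\label{thm:upper}
For every $r>1$ there is $n_0(r)$ such that, whenever $n\ge n_0(r)$ and
\[
N\ \ge\ \frac{4\cdot10^6\sqrt n}{r-1},
\]
some anonymous memory-one strategy, used by all players, is a cooperative
belief-free equilibrium.
\end{theorem}

The function $V$ behind Theorem~\ref{thm:upper} is a sawtooth. After most rounds,
former defectors cooperate with a higher probability than former cooperators, and
the group jumps to a number of cooperators at which $V$ rises steeply. By
\eqref{eq:tilt} this produces the cancellation needed in \eqref{eq:slope}.
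Independent randomization blurs a long jump by about $\sqrt n$, which sets the
height of the teeth. Theorem~\ref{thm:lower} shows that short or deterministic jumps
cannot avoid this cost.

\subsection{Unrestricted strategies}
\begin{theorem}[A threshold independent of group size]\label{thm:const}
For every $r>1$ there is $N_*(r)<\infty$ such that a cooperative belief-free
equilibrium exists for all $n>r$ and all $N\ge N_*(r)$.
\end{theorem}

The order is optimal, since $N>1$. In the construction each player acts on the
previous profile, the calendar time, and a private ledger that she keeps for one
neighbor.

\begin{remark}
The equilibria of Theorems~\ref{thm:zd}, \ref{thm:upper} and \ref{thm:const} share
a stronger property. Whatever the co-players of a player remember, her payoff does
not depend on her strategy. Any $n-1$ players thus jointly act as an equalizer on
the remaining one.
\end{remark}

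\begin{table}[ht]
\caption{Expected rounds needed for belief-free full cooperation, for fixed $r$. In
the first three rows all players use the same strategy.}\label{tab}
\centering
\begin{tabular}{ll}
\hline
Strategies & Expected rounds\\ \hline
Equal-weight ZD & $(n^2-2n+r)/(n(r-1))$\\
Monotone anonymous memory-one & $\Theta(n)$\\
Anonymous memory-one & $\Theta(\sqrt n)$\\
Unrestricted & $\Theta(1)$\\ \hline
\end{tabular}
\end{table}

\section{Proofs of the main results}\label{sec:proofs}
In the first two proofs, $x_j(\sigma)=\E\sum_t\delta^t\sigma^t_j$ is the discounted
number of contributions of $j$ when $\sigma^0=\sigma$ and the common strategy is
followed afterwards. Thus
\begin{equation}\label{eq:x}
\Pi^i(\sigma)=\alpha\textstyle\sum_jx_j(\sigma)-x_i(\sigma).
\end{equation}

\subsection{Proof of Theorem \ref{thm:zd}}
With $z$ cooperating co-players, $g^{-i}=\alpha|\sigma|-z/(n-1)$. So \eqref{eq:ZD}
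reads $\delta p_\sigma=\text{const}+\eta_0\sigma_i+\eta_1z$, where
\[
\eta_0=1-\phi[s+(1-s)\alpha],\quad
\eta_1=\phi\big[\tfrac1{n-1}-(1-s)\alpha\big].
\]
Because all $p_\sigma$ lie in $[0,1]$,
\begin{equation}\label{eq:range}
|\eta_0|+(n-1)|\eta_1|\le\delta .
\end{equation}
Let $F$ be the $n\times n$ matrix with $\eta_0$ on the diagonal and $\eta_1$
elsewhere. Its eigenvalue on the constant vectors is $\lambda_1=1-\phi(1-s)(r-1)$.
On their orthogonal complement it is $\lambda_2=1-\phi(s+\frac1{n-1})$. Both have
modulus at most $\delta$ by \eqref{eq:range}.

The vector $\delta^t\E\sigma^t$ equals $F^t\sigma$ plus a term independent of
$\sigma$. Hence $x(\sigma)=\text{const}+(I-F)^{-1}\sigma$. By \eqref{eq:x}, $\Pi^i$
is affine in $\sigma$, and the coefficient of $\sigma_i$ is
\begin{align*}
\kappa&=\frac{r-1}{n(1-\lambda_1)}-\frac{n-1}{n(1-\lambda_2)}\\
&=\frac1{n\phi}\left[\frac1{1-s}-\frac{(n-1)^2}{(n-1)s+1}\right].
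\end{align*}
It vanishes exactly when $s=(n-2)/(n-1)$. In that case $\Pi^i(\sigma)$ depends only
on $z$ and solves \eqref{eq:V}. The profile is then belief-free, and hence subgame
perfect.

After any history, a player who changes only her current probability of cooperating
gains $\kappa$ times the change. If $\kappa\neq0$, subgame perfection therefore
forces unconditional cooperation or unconditional defection. The former is not an
equilibrium and the latter was excluded. This proves the equivalence.

Now let $s=(n-2)/(n-1)$. Then $\phi=1-\lambda_2>0$, and the left side of
\eqref{eq:range} equals
\[
\Big|1-\phi\,\frac{n-2+\alpha}{n-1}\Big|+\phi(1-\alpha).
\]
Since $r>1$, we have $(n-2+\alpha)/(n-1)>1-\alpha$. The expression is thus smallest
when $\eta_0=0$, where it equals the right side of \eqref{eq:GC}. So \eqref{eq:GC}
is necessary. If it holds, choose $\phi$ with $\eta_0=0$, and let $l=r-1$ and $p_0=1$.
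Then $p_\sigma=1-\eta_1(n-1-z)/\delta\in[0,1]$ with $\eta_1>0$. This strategy is
monotone and the profile is cooperative.\hfill\qedsymbol

\subsection{Proof of Proposition \ref{prop:mono}}
Run the game from two initial profiles $\sigma\le\sigma'$ with the same uniform
random numbers. By monotonicity the profiles stay ordered. Changing $\sigma_i$ from
$0$ to $1$ therefore raises $x_i$ by at least one. By the proof of
Lemma~\ref{lem:V} it leaves $\Pi^i$ unchanged, so by \eqref{eq:x} it raises
$\sum_jx_j$ by at least $1/\alpha$. Change the $n$ entries one at a time. Since
$0\le\sum_jx_j\le nN$, we obtain $n/\alpha\le nN$.\hfill\qedsymbol

\subsection{Proof of Theorem \ref{thm:lower}}
It is a familiar principle that one player has little influence on a noisy
aggregate \cite{AS,PRU}, and statistical distances are used to bound incentives in
\cite{SW}. Here the only noise is the players' own randomization, which they are free
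to avoid. The next lemma says that a player can keep her influence only if the number
of cooperators moves little away from the middle.

Let $\psi(z)=|z-\frac{n-1}2|$. For integer random variables $Y,Y'$ define the
Hellinger distance by
\[
d_H(Y,Y')^2=\sum_j\Big(\sqrt{\Pr(Y=j)}-\sqrt{\Pr(Y'=j)}\Big)^2 .
\]
It is a metric on distributions. It does not increase when the same independent
variable is added to both arguments. Its square is jointly convex and is at most the
$\chi^2$ divergence.

\begin{lemma}\label{lem:trade}
For $n\ge4$, $n/4\le k\le 3n/4$ and any $p_C(k),p_D(k)$ there is $\omega\ge0$ such
that $\omega\, d_H(Z_k^C,Z_k^D)^2\le8$ and
\[
\E\psi(Z^C_k)\le\psi(k-1)+\omega,\quad \E\psi(Z^D_k)\le\psi(k)+\omega .
\]
\end{lemma}

\begin{IEEEproof}
We drop the argument $k$. Let $\varepsilon$ be the larger of the distances of $p_C$
and $p_D$ from $\{0,1\}$. If $\varepsilon=0$, take $\omega=n$ when $p_C=p_D$ and
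$\omega=0$ otherwise. Assume now that $\varepsilon>0$.

Let $Y\sim\Bin(m,p)$ with $0<p<1$. Relative to $\Bin(m+1,p)$, the laws of $Y$ and
$Y+1$ have densities $\frac{m+1-j}{(m+1)(1-p)}$ and $\frac{j}{(m+1)p}$ at $j$. Their
$\chi^2$ divergences from it are $\frac{p}{(m+1)(1-p)}$ and $\frac{1-p}{(m+1)p}$.
The triangle inequality gives
\[
d_H(Y,Y+1)^2\le\frac1{(m+1)p(1-p)} .
\]
Both summands of $S_k$ have $m+1\ge n/4$, and one has $p(1-p)\ge\varepsilon/2$. So
$d_H(S_k,S_k+1)^2\le8/(n\varepsilon)$, and by convexity
\[
d_H(Z^C_k,Z^D_k)^2\le\frac{8\,|p_C-p_D|}{n\varepsilon}.
\]
If $p_C,p_D$ are both at most $\frac12$ or both at least $\frac12$, then
$|p_C-p_D|\le\varepsilon$ and $\omega=n$ works. Otherwise, either each co-player
repeats her action with probability at least $1-\varepsilon$, or each reverses it
with probability at least $1-\varepsilon$. Since $\psi$ is $1$-Lipschitz and
$\psi(n-1-z)=\psi(z)$, the choice $\omega=n\varepsilon$ works.
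\end{IEEEproof}

Take $V$ from Lemma~\ref{lem:V} and suppose, contrary to the theorem, that
$rR\le\sqrt n/102$. Put $\mu=8rR/n$ and $\Gamma=5rR$. Then $\mu\le\frac14$ and
$\mu\Gamma\le\frac1{256}$.

Let $z^+$ maximize $V-\mu\psi$ and let $z^-$ minimize $V+\mu\psi$. Comparing both
with an integer minimizer of $\psi$ gives
\[
V(z^+)\ge V(z^-),\qquad
\psi(z^\pm)\le\frac R\mu+\frac12=\frac n{8r}+\frac12 .
\]
As $n\ge8r$, both $z^++1$ and $z^-$ lie in $[n/4,3n/4]$, and
\begin{equation}\label{eq:gap}
b_{z^-}-a_{z^+}\ge1-\alpha\Big(\frac n{4r}+2\Big)\ge\frac12 .
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\begin{aligned}
\E V(Z^C_{z^++1})-V(z^+)&<\tfrac14,\\
V(z^-)-\E V(Z^D_{z^-})&<\tfrac14 .
\end{aligned}
\end{equation}

For the first inequality set $z_*=z^+$, $k=z^++1$, $f=V$ and $(Z,Z')=(Z_k^C,Z_k^D)$.
For the second set $z_*=k=z^-$, $f=-V$ and $(Z,Z')=(Z_k^D,Z_k^C)$. In both cases
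$z_*$ maximizes $f-\mu\psi$, so
\[
G(z)=f(z_*)-f(z)+\mu\big(\psi(z)-\psi(z_*)\big)
\]
satisfies $0\le G\le R+\mu n/2\le\Gamma$. In both cases the choice of $z_*$ also
gives $V(k)-V(k-1)\le\mu$. By \eqref{eq:slope}, $\E f(Z)-\E f(Z')\ge1-\mu$. The
variables $Z,Z'$ can be coupled to differ by at most one, so
\[
\E G(Z')-\E G(Z)\ge1-2\mu\ge\tfrac12 .
\]
Write $\bar G=\E G(Z)$ and $d=d_H(Z,Z')$. The triangle inequality in $\ell^2$ gives
$\sqrt{\E G(Z')}\le\sqrt{\bar G}+\sqrt\Gamma\,d$. Therefore
\begin{equation}\label{eq:hell}
\tfrac12\le2\sqrt{\Gamma\bar Gd^2}+\Gamma d^2 .
\end{equation}
With $\omega$ from Lemma~\ref{lem:trade}, we have
$\E f(Z)-f(z_*)\le\mu\omega-\bar G$. If the claim failed, then $\omega\ge1/(4\mu)$
and $\bar G\le\mu\omega$. This gives $d^2\le32\mu$ and $\bar Gd^2\le8\mu$. The right
side of \eqref{eq:hell} would be at most $2/\sqrt{32}+1/8<1/2$. So \eqref{eq:claim}
holds.

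Inserting \eqref{eq:claim} into \eqref{eq:V} yields
\[
b_{z^-}-\tfrac14<(1-\delta)V(z^-)\le(1-\delta)V(z^+)<a_{z^+}+\tfrac14,
\]
which contradicts \eqref{eq:gap}.\hfill\qedsymbol

\subsection{Proof of Theorem \ref{thm:upper}}
We choose $V$ first and then solve \eqref{eq:V} for each $k$ separately. We use the
Poincar\'e--Miranda theorem \cite{Ku}: two continuous functions on a rectangle have
a common zero if the first is $\le0$ on the left side and $\ge0$ on the right side,
and the second is $\le0$ on the bottom and $\ge0$ on the top.

\begin{lemma}\label{lem:steer}
Let $V:[0,n-1]\to\mathbb R$ be continuous and linear between consecutive integers,
with slopes in $[-\frac1{10},\frac32]$. Let $1\le k\le n-1$ and
$\varepsilon\in\{1,-1\}$. Put $k'=k$ if $\varepsilon=1$ and $k'=n-k$ otherwise.
Suppose that $y\in\mathbb R$, $w>0$ and $\beta\in[1,\frac32]$ satisfy
\begin{enumerate}
\item[(i)] $[y-w,y+w]\subseteq[0,n-1]$, and $V$ has slope at least $\beta$ there;
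\item[(ii)] $\min\{y,n-1-y\}+w\le(w/20)^2$;
\item[(iii)] $|y-k'+\frac12|+w\le\frac15\min\{k,n-k\}$.
\end{enumerate}
Let $W^C,W^D$ satisfy $|W^D-V(y)|\le w/4$ and
\[
0\le\varepsilon(W^D-W^C)\le\tfrac45\big(\beta-\tfrac1{20}\big).
\]
Then some $p_C(k),p_D(k)\in[0,1]$ give $\E V(Z_k^C)=W^C$ and $\E V(Z_k^D)=W^D$.
\end{lemma}

\begin{IEEEproof}
By (ii), $w\ge400$. On the rectangle $|m-y|\le w/2$, $0\le\theta\le\frac45$, set
\[
p_C=\frac{m+\varepsilon\theta(n-k)}n,\qquad p_D=\frac{m-\varepsilon\theta k}n .
\]
By (iii), $m\ge\frac45k'$ and $n-m\ge\frac45(n-k')$, so both numbers lie in $[0,1]$.
Also $kp_C+(n-k)p_D=m$ and $p_C-p_D=\varepsilon\theta$. Thus $S_k$ and $Z^D_k$ have
means within $2$ of $m$. Their variances are at most $\min\{m,n-m\}\le(w/20)^2$.
It follows that
\[
|\E V(Z_k^D)-V(m)|\le\tfrac32\big(\tfrac w{20}+2\big)<\tfrac w4 .
\]
By (i), the function $\E V(Z^D_k)-W^D$ is therefore negative for $m=y-w/2$ and
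positive for $m=y+w/2$.

If $|S_k-\E S_k|\le w/3$, then $[S_k,S_k+1]\subseteq[y-w,y+w]$. By Chebyshev's
inequality this fails with probability at most $9/400$. Hence
\[
\E[V(S_k+1)-V(S_k)]\ge\beta-\tfrac85\cdot\tfrac9{400}\ge\beta-\tfrac1{20}.
\]
By \eqref{eq:tilt}, the function $\varepsilon(\E V(Z_k^D)-\E V(Z_k^C)-W^D+W^C)$ is
$\le0$ for $\theta=0$ and $\ge0$ for $\theta=\frac45$. A common zero of the two
functions gives the result.
\end{IEEEproof}

\emph{The sawtooth.} Let $n$ be large in terms of $r$; in particular
$\delta\ge0.95$. Put $c_j=\lfloor\frac n2(\frac{10}{11})^j\rfloor$, and let $J\ge1$
be the largest index with $\frac n2(\frac{10}{11})^J\ge10^6\sqrt n$. For
$1\le j\le J$ define
\[
w_j=\lceil30\sqrt{c_j}\,\rceil,\qquad X_j=4(w_1+\dots+w_j),
\]
and put $X_0=0$ and $X=X_J$. Summing a geometric series,
\begin{equation}\label{eq:X}
X\le\frac{124\sqrt{n/2}}{\sqrt{1.1}-1}\le1800\sqrt n\le\frac{c_J}{500}.
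\end{equation}

We define a continuous function $U$ on $[0,\frac{n-1}2]$. \emph{Ramp} $j$ is the
interval $[c_j-X_j,\,c_j+X_j-2w_j]$. Its \emph{core} is what remains after an
interval of length $w_j$ is removed from each end. Let $U(z)=\frac32(z-c_j)$ on the
core, and let $U$ have slope one on the rest of the ramp. Prolong ramp $J$ with slope
one to the left until $z=0$.

On \emph{descent} $j$, the function $U$ runs linearly from the right end of ramp $j$
to the left end of ramp $j-1$. For $j=1$ it runs instead to the value
$U(\frac{n-1}2)=0$. Finally, extend $U$ to $[0,n-1]$ by $U(n-1-z)=-U(z)$. All its
breakpoints are integers. On descent $j$,
\begin{equation}\label{eq:levels}
-\tfrac32X_{j-1}\le U\le\tfrac32(X_j-2w_j).
\end{equation}
This descent drops by at most $3X$, and its length is at least $c_j/10-2-2X\ge47X$.
So its slope lies in $[-\frac1{10},0]$.

On the prolonged ramp $J$ we have $U(z)-U(0)\ge z$. Everywhere else
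$U(z)-U(0)\ge c_J-\frac32X\ge r$. Together with the reflection, this gives
\begin{equation}\label{eq:ends}
\begin{aligned}
U(z)-U(0)&\ge\alpha z,\\
U(n-1)-U(z)&\ge\alpha(n-1-z)
\end{aligned}
\end{equation}
for all $z$. Moreover $r\le U(n-1)-U(0)\le3c_J\le4\cdot10^6\sqrt n\le R$. Hence
\[
V=R-U(n-1)+U
\]
takes values in $[0,R]$, with $V(n-1)=R$ and $V(0)\le R-r$.

\emph{Solving the equations.} For each $k$ we must make $\E V(Z_k^C)$ and
$\E V(Z_k^D)$ equal to the targets
\[
W^C=\frac{V(k-1)-a_{k-1}}\delta,\qquad W^D=\frac{V(k)-b_k}\delta .
\]
If $p_C(k)=p_D(k)=p$, both expectations equal $\E V(\Bin(n-1,p))$. As $p$ varies,
this takes every value in $[V(0),R]$. Note that $R-(r-1)=\delta R$. For $k=n$ the
only target is $W^C=R$, and we take $p_C(n)=1$. For $k=0$ the only target is
$V(0)/\delta\in[V(0),R]$, which is attainable.

For $1\le k\le n-1$, let $\xi=k-\frac12$ and $\Delta=V(k)-V(k-1)$. Then
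$W^D-W^C=(\Delta-1)/\delta$. Since $(1-\delta)V(k)$ and $b_k$ both lie in $[0,r]$,
\[
|W^D-V(\xi)|\le r/\delta+1\le w_J/4
\]
for large $n$. There are three cases.

\emph{1) $\Delta=1$.} The two targets coincide. By \eqref{eq:ends},
$W^D\ge V(0)/\delta\ge V(0)$ and $W^C\le(R-(r-1))/\delta=R$. So a common
probability $p$ attains them.

\emph{2) $\xi$ lies in the core of ramp $j$.} Apply Lemma~\ref{lem:steer} with
$\varepsilon=1$, $y=\xi$, $w=w_j$ and $\beta=1$. Condition (i) holds by
construction. Condition (ii) holds because $y+w\le c_j+2X\le2c_j\le(w_j/20)^2$, and
(iii) because $w_j\le X\le(c_j-X)/5$. Finally,
$W^D-W^C=1/(2\delta)\le\frac45\cdot\frac{19}{20}$.

\emph{3) $\xi$ lies on descent $j$.} Put $z=c_j-\frac23U(\xi)$. By
\eqref{eq:levels} and $X_{j-1}=X_j-4w_j$, the interval $[z-w_j,z+w_j]$ lies in the
core of ramp $j$. Apply Lemma~\ref{lem:steer} with $\varepsilon=-1$, $y=n-1-z$,
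$w=w_j$ and $\beta=\frac32$. Then $V(y)=V(\xi)$ and (i) holds. Condition (ii) follows
from $z+w\le2c_j$. Since $c_j\le\xi\le c_{j-1}$ and $k\le n/2$, the left side of
(iii) is
\[
|\xi-z|+w_j\le\frac{c_j}{10}+2+2X\le\frac{\min\{k,n-k\}}5 .
\]
Finally, $0\le W^C-W^D\le1.1/0.95<1.16=\frac45(\frac32-\frac1{20})$.

The mirror images of cases 2 and 3 follow in the same way. Indeed, the substitution
$(k,y)\mapsto(n-k,n-1-y)$ preserves $\Delta$, conditions (i)--(iii), and the equality
$V(y)=V(\xi)$. Thus \eqref{eq:V} is solved, and the profile is belief-free by
Lemma~\ref{lem:V}. With $p_0=1$ it is cooperative.\hfill\qedsymbol

\subsection{Proof of Theorem \ref{thm:const}}
We borrow two ideas. Promised payoffs are updated as in \cite{APS}. As in
\cite{HO}, play is divided into blocks, the players sit on a cycle, and a bit
announced by $i+1$ decides whether $i$ receives a high or a low payoff. What we add
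is a block whose length does not depend on $n$, and in which all actions except the
announcements are determined by the calendar and the previous profile. The second
property makes the profile belief-free inside a block as well.

The block works as follows. Each player pays or is spared an individual fine,
according to her neighbor's bit. A few players use their actions to carry a public
account from round to round. The account tracks the payoff, apart from the fine, of a
possible deviator. She need not be identified, because a checksum reveals the sign
of her deviation. The group then steers the account to a fixed target.

\emph{Constants.} Put $\gamma=(r-1)/2$, $B=r+3$ and $u^i=g^i-\gamma$, so that
$|u^i|\le B$. Let $L=2\lceil B+9\rceil$, and fix an integer
\begin{equation}\label{eq:T}
T\ge2L+2+\frac2\gamma\Big(\frac L2+B(2L+2)\Big).
\end{equation}
In particular $1/T\le\gamma/4$. Put $\Lambda=4BT$. These constants depend only on $r$.

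It suffices to treat all sufficiently large $n$ and
\[
\Lambda T\le N\le4\cdot10^6\sqrt n/(r-1).
\]
Larger $N$ are covered by Theorem~\ref{thm:upper}. The finitely many remaining $n$
are covered by Theorem~\ref{thm:zd}, after $N_*(r)$ is increased. In this range
\begin{equation}\label{eq:dT}
\delta^T\ge1-1/\Lambda\ge\tfrac12,\qquad K:=\gamma N\le2\cdot10^6\sqrt n .
\end{equation}

\emph{Blocks and clerks.} Number the players modulo $n$, and split them into the
halves $I_1=\{1,\dots,\lfloor n/2\rfloor\}$ and $I_2$, its complement. Round $t$ has
position $\tau=t\bmod T$ in its block. A block begins with one \emph{report round}
and $L$ \emph{transfer rounds} for $I_1$, followed by the same for $I_2$. The other
$T-2L-2$ rounds are \emph{balancing rounds}.

A \emph{message} is a pair $(A,\chi)$. The account $A$ is a multiple of $1/T$ with
$|A|\le(B+1)T$, and the checksum $\chi$ is a residue modulo $3$. Encode the messages
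by strings of $m$ bits, where $m$ depends only on $r$. Unused strings are read as
some fixed message.

Choose disjoint sets $H_0,\dots,H_{T-1}$ of \emph{clerks}, each of size
$M=3m+\lceil K\rceil+2$. If $\tau$ is a report or transfer round for $I_\nu$, we
require $H_\tau$ to avoid $I_\nu\cup(I_\nu+1)$. Since $M=O(\sqrt n)$, for large $n$
this is possible and
\begin{equation}\label{eq:small}
\alpha(M+1)\le\gamma/4 .
\end{equation}

\emph{The schedule.} The schedule for a round is a function of its position $\tau$
and of the previous profile $\sigma^-$, which may be arbitrary. Given the message
$(A_\tau,\chi_\tau)$ of a round, put $y_\tau=1$ if it is a balancing round and
$A_\tau\le0$. Put $y_\tau=0$ otherwise.

For $\tau=0$ let $A_0=-L/2$. For $\tau\ge1$, read $(A_{\tau-1},\chi_{\tau-1})$ from
the actions of $H_{\tau-1}$ in $\sigma^-$, taking the bitwise majority of the three
copies described below. Let $e_{\tau-1}\in\{-1,0,1\}$ satisfy
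\[
e_{\tau-1}\equiv\sum_{j\notin H_{\tau-1}}\sigma_j^--\chi_{\tau-1}\pmod 3 .
\]
Let $A_\tau$ be the admissible account value nearest to
\begin{equation}\label{eq:A}
A_{\tau-1}+\alpha|\sigma^-|-\gamma-y_{\tau-1}-e_{\tau-1},
\end{equation}
with ties broken downward. The checksum $\chi_\tau$ is
$\sum_{j\in I_\nu}\sigma^-_{j+1}$ in the first transfer round for $I_\nu$. It is
$\chi_{\tau-1}$ in later transfer rounds, and $(n-M)y_\tau$ in all other rounds. The
scheduled actions are as follows.
\begin{itemize}
\item A fixed set of $3m$ clerks in $H_\tau$ plays three copies of the code of
$(A_\tau,\chi_\tau)$. The other clerks in $H_\tau$ defect.
\item In the report round for $I_\nu$, the players $j+1$ with $j\in I_\nu$ are
\emph{free}: either action conforms to the schedule.
\item Each $j\in I_\nu$ plays $\sigma^-_{j+1}$ in the first transfer round for
$I_\nu$, and $\sigma_j^-$ in the later ones.
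\item Every other player plays $y_\tau$.
\end{itemize}

\begin{lemma}\label{lem:block}
Let $\sigma^0,\dots,\sigma^{T-1}$ be a block in which all players other than $i$
conform to the schedule. Let $x$ be the action of $i+1$ in the report round for the
half containing $i$. Then $\sum_{\tau<T}\delta^\tau u^i(\sigma^\tau)$ is at least $1$
if $x=0$, and at most $-1$ if $x=1$.
\end{lemma}

\begin{IEEEproof}
At most one clerk deviates in any round, so all messages are read correctly. Define
$e_{T-1}$ and $A_T$ by the same rules as before. The increment in \eqref{eq:A} has
modulus at most $B/2$. By induction, every rounding error is at most $1/T$, every
step of the account is at most $B$, and $|A_\tau|\le L/2+B\tau$.

In the transfer rounds for $I_\nu$, each $j\in I_\nu\setminus\{i\}$ plays the bit
reported by $j+1$, and the checksum is the sum of all reported bits. Hence
$\sigma_i^\tau-y_\tau-e_\tau=x$ in the $L$ transfer rounds for the half containing
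$i$. The same difference is $0$ in every other transfer or balancing round in which
$i$ is not a clerk. There remain two report rounds and at most one round in which $i$
is a clerk. In these the difference has modulus at most $2$. Thus
\begin{equation}\label{eq:fine}
\Big|\sum_{\tau<T}(\sigma_i^\tau-y_\tau-e_\tau)-Lx\Big|\le6 .
\end{equation}

In a balancing round, $y_\tau+e_\tau$ equals $y_\tau$ if $i$ is a clerk and
$\sigma^\tau_i$ otherwise. So it lies in $\{0,1\}$. If $A_\tau\le0$, then
$|\sigma^\tau|\ge n-M-1$, and by \eqref{eq:small}
\[
A_{\tau+1}-A_\tau\ge r-\alpha(M+1)-\gamma-1-\tfrac1T\ge\tfrac\gamma2 .
\]
If $A_\tau>0$, then $|\sigma^\tau|\le M+1$ and
\[
A_{\tau+1}-A_\tau\le\alpha(M+1)-\gamma+\tfrac1T\le-\tfrac\gamma2 .
\]
In both cases $|A_{\tau+1}|\le\max\{|A_\tau|-\gamma/2,\,B\}$. By \eqref{eq:T} it
follows that $|A_T|\le B$.

Now sum the increments in \eqref{eq:A} and use \eqref{eq:fine}. Since $A_0=-L/2$
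and the rounding errors total at most one,
\[
\Big|\sum_{\tau<T}u^i(\sigma^\tau)-\frac L2+Lx\Big|\le B+7\le\frac L2-2 .
\]
So the undiscounted sum is at least $2$ if $x=0$ and at most $-2$ if $x=1$. By
\eqref{eq:dT}, discounting changes it by at most $BT/\Lambda<1$.
\end{IEEEproof}

\emph{Quiet profiles.} Let $D$ be the number of defectors in $\sigma$, and let
$d_i(\sigma)$ be their number among the co-players of $i$. Put
$Q(d)=\max\{K-d,0\}$. Call $\sigma$ \emph{quiet} if $D\le\delta K$. We have
$u^i=\gamma+(1-\alpha)D-d_i$ and $K-\gamma=\delta K$. So for a quiet profile
\[
\frac{Q(d_i(\sigma))-u^i(\sigma)}\delta=K-\frac{(1-\alpha)D}\delta\in[0,K],
\]
and this number does not depend on $i$. Since $Q(0)=K$ and $Q(n-1)=0$, there is
$q(D)\in[0,1]$, with $q(0)=0$, such that for all $i$
\begin{equation}\label{eq:quiet}
Q(d_i(\sigma))=u^i(\sigma)+\delta\,\E Q\big(\Bin(n-1,q(D))\big).
\end{equation}

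\emph{The strategies.} In round $0$ every player cooperates. After a quiet profile
she defects with probability $q(D)$. After any other profile she follows the
schedule. It remains to say what player $i+1$ does when she is free.

Along her own history she computes a promise $P_t$ to player $i$, starting from
$P_0=K$. When free, she plays $0$ if the promise at the first round of the current
block is nonnegative, and $1$ otherwise. She calls round $t\ge1$ \emph{regular} if
\begin{itemize}
\item $\sigma^{t-1}$ is not quiet,
\item all players other than $i$ conform to the schedule in round $t$, and
\item she herself, if free, plays as just prescribed.
\end{itemize}
Round $0$ is not regular. She sets
\begin{equation}\label{eq:ledger}
\begin{aligned}
v_t&=\begin{cases}P_t&\text{if round $t$ is regular,}\\
Q(d_i(\sigma^t))&\text{otherwise,}\end{cases}\\
P_{t+1}&=\big(v_t-u^i(\sigma^t)\big)/\delta .
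\end{aligned}
\end{equation}
This recursion defines her strategy on all histories. The profile is cooperative,
because $q(0)=0$.

\begin{lemma}\label{lem:bounded}
Along every sequence of action profiles, $|v_t|\le\max\{K,3\Lambda\}$ for all $t$.
\end{lemma}

\begin{IEEEproof}
If round $t$ is not regular, then $0\le v_t\le K$. Consider a maximal run of regular
rounds, and let $t_0$ be the round preceding it. The profile $\sigma^{t_0}$ is not
quiet, so $d_i(\sigma^{t_0})>K-\gamma-1$ and $0\le v_{t_0}\le B$.

From $t_0$ to the end of the run, $v_{t+1}=(v_t-u^i(\sigma^t))/\delta$. By
\eqref{eq:dT}, up to $T$ such steps turn a value $v$ into one of modulus at most
$2(|v|+BT)$. So $|v_t|\le\Lambda$ up to and including the first block start in the
run, or throughout the run if it contains no block start.

Suppose a whole block lies in the run and starts with a promise $P$ with
$|P|\le\Lambda$. Let $Y$ be the discounted sum of $u^i$ over this block. By
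Lemma~\ref{lem:block}, $Y\in[1,BT]$ if $P\ge0$, and $Y\in[-BT,-1]$ if $P<0$. In both
cases $|P-Y|\le\Lambda-1$. The next block starts with the promise $(P-Y)/\delta^T$,
which has modulus at most $\Lambda$ by \eqref{eq:dT}. Thus $|v_t|\le\Lambda$ at every
block start in the run. In its other rounds $|v_t|\le2(\Lambda+BT)\le3\Lambda$.
\end{IEEEproof}

\emph{The profile is belief-free.} Fix a player $i$, a round $t_0$, and arbitrary
histories $h_j$ of length $t_0$ for $j\ne i$. From round $t_0$ on, let each $j\neq i$
use $\rho_j|h_j$ and let $i$ use any strategy. Compute $v_t$ along $h_{i+1}$ followed
by the actual play. For every $t\ge t_0$, all co-players base their actions in round
$t+1$ on the same profile $\sigma^t$.

If $\sigma^t$ is not quiet, they all follow the same schedule. Round $t+1$ is then
regular, and $v_{t+1}=P_{t+1}$.

If $\sigma^t$ is quiet, round $t+1$ is not regular. Round $t$ is not regular either,
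because at least $K+1$ clerks defect in a regular round. So $v_t=Q(d_i(\sigma^t))$ and
$v_{t+1}=Q(d_i(\sigma^{t+1}))$, where $d_i(\sigma^{t+1})$ has the conditional law
$\Bin(n-1,q(D))$.

By \eqref{eq:ledger} in the first case and \eqref{eq:quiet} in the second,
\[
v_t=u^i(\sigma^t)+\delta\,\E[v_{t+1}\mid\sigma^{t_0},\dots,\sigma^t].
\]
By Lemma~\ref{lem:bounded} we may sum over $t$, which gives
\[
\E\sum_{t\ge t_0}\delta^{t-t_0}g^i(\sigma^t)=\gamma N+\E v_{t_0}.
\]
The value $v_{t_0}$ is determined by $h_{i+1}$ and the actions of the co-players of
$i$ in round $t_0$. Its distribution does not depend on the strategy of $i$. Every
strategy of $i$ is therefore a best response, and in particular so is every
continuation of $\rho_i$.\hfill\qedsymbol

\section{Final remarks}\label{sec:final}
For a fixed enhancement factor, the linear number of rounds in \eqref{eq:GC} is not
needed for belief-free cooperation in the public goods game. Among symmetric profiles
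of anonymous memory-one strategies, the optimal order is $n$ with monotonicity and
$\sqrt n$ without it. With unrestricted strategies the dependence on group size
disappears.

Several questions remain. We have not optimized the constants, and we claim no
improvement on \eqref{eq:GC} for small groups. We do not know whether the optimal
threshold in Theorem~\ref{thm:const} approaches the grim-trigger value $r/(r-1)$ for
large $n$. Theorem~\ref{thm:lower} does not cover memory-one strategies that use the
identities of the players. Our equilibria tolerate any disagreement about the past,
but we have assumed that future actions are observed without error, and the effect of
recurring errors is not treated. Nor have we considered nonlinear dilemmas such as
the snowdrift game, where the advantage of a defector varies with the number of
cooperators.

\end{document}
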